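# Every Client Its Own Momentum: The Price of Parameter-Agnostic Error Feedback Is $\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

In normalized EF21, momentum is private to each client. Each of $n$ clients could therefore use whichever momentum rule and parameter suit its own smoothness and noise. We determine the cost of not knowing these choices. Suppose that a client-by-client choice among five standard rules guarantees an $\varepsilon$-stationary point after $T^\star$ oracle calls per client. We give an error feedback method that knows no client's smoothness or noise level and needs $\tilde O(T^\star+\bar\sigma\sqrt{T^\star}/\varepsilon)$ calls, where $\bar\sigma^2$ is the average variance. For conditionally unbiased noise we prove a matching lower bound against all randomized methods. Hence agnosticism costs only logarithms once $T^\star\ge\bar\sigma^2/\varepsilon^2$, and its worst-case price is a factor $\tilde\Theta(\sqrt n)$. For memoryless oracles the price is still at least $\tilde\Omega(n^{3/7})$.

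## 1 Introduction

Distributed training often compresses the clients' messages, and error feedback repairs the resulting bias. EF21 (Richtárik et al., 2021) does this without restricting data heterogeneity. Momentum extends it to small stochastic batches (Fatkhullin et al., 2023).

Sadiev et al. (2025) combine EF21 with normalization and five momentum rules: Polyak momentum (SGDM), implicit gradient transport (IGT), two Hessian corrections (RHM and HM), and variance reduction (MVR). Their schedules use no problem constants, yet they recover the tuned dependence on the number of iterations up to logarithms.

In that comparison all clients share one rule and one schedule. The algorithm does not need this, because the server never sees how a client forms its momentum. A noisy client with a nearly linear loss should average for a long time. An accurate client with a curved loss should forget quickly. A client with good Hessians should use them. The number of such assignments is exponential in $n$, so one cannot try them all. We ask:

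> *How much slower must a parameter-agnostic method be than the best client-by-client choice of momentum?*

Letting each client minimize its own estimation error does not settle the question. Noise averages out across clients, but momentum lag need not. A lag far below one client's noise can thus dominate the server's error.

## 2 Contributions

- **A method that competes with every assignment.** In Section 5 we introduce ‖EF21-Mix‖. Each client first fits its momentum buffers to its own gradients. It then corrects that fit using one residual vector broadcast by the server. The noise needs only second moments.
- **A matching lower bound.** In Section 6 we show that the extra term $\bar\sigma\sqrt{T^\star}/\varepsilon$ is necessary for every price between $1$ and $\sqrt n$. This holds even with free communication and only two kinds of client.
- **A polynomial price under independent sampling.** The matching bound uses noise whose law depends on a client's earlier answers. Without that dependence we prove a price of $\tilde\Omega(n^{3/7})$.

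**Table 1.** Oracle calls per client. PA means parameter-agnostic.

| Method | Work | PA | Momentum | Complexity |
|---|---|---|---|---|
| Normalized EF21 | Sadiev et al. (2025) | yes | shared | $\tilde O(\varepsilon^{-4})$, $\tilde O(\varepsilon^{-7/2})$ or $\tilde O(\varepsilon^{-3})$ |
| Tuned benchmark | Section 5 | no | per client | $O(T^\star)$ |
| ‖EF21-Mix‖ | Theorem 1 | yes | per client | $\tilde O(T^\star+\bar\sigma\sqrt{T^\star}/\varepsilon)$ |
| Any method | Theorem 2 | yes | any | $\tilde\Omega(T^\star+\bar\sigma\sqrt{T^\star}/\varepsilon)$, worst case |
| Any method, memoryless oracles | Theorem 3 | yes | any | $\tilde\Omega(n^{3/7}T^\star)$, worst case |

## 3 Related Work

**Error feedback and momentum.** The five rules go back to Polyak (1964), Cutkosky and Mehta (2020), Salehkaleybar et al. (2022), Tran and Cutkosky (2022), and Cutkosky and Orabona (2019). Their error recursions in Lemma 2 are standard. Sending one vector through several compression steps follows Huang et al. (2022).

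**Parameter-agnostic algorithms.** In single-machine nonconvex optimization, grid search matches tuned SGD up to logarithms (Attia and Koren, 2024; Khaled and Jin, 2024). We use that search for two global scalars. Our lower bounds show that its conclusion fails for client-specific parameters. Carmon and Hinder (2024) study prices of adaptivity in convex problems. Szabó and van Zanten (2019) exhibit the failure of local tuning in distributed nonparametric estimation.

**Client-specific constants.** Richtárik et al. (2024) improve the dependence of EF21 on individual smoothness constants, and Chen et al. (2026) treat heterogeneous variances. Dorn et al. (2026) show that client-specific averaging windows can beat every shared window under drift. Dorn (2026) bounds the cost of finding unknown exceptional components from exact gradients.

**Proof techniques.** Our local fit uses the log-determinant analysis of online regression (Vovk, 2001; Azoury and Warmuth, 2001). The weight update combines Prod (Cesa-Bianchi et al., 2007) with a quadratic correction in the spirit of Catoni (2012). The lower bounds use zero-chains and rare revealing events (Carmon et al., 2020; Arjevani et al., 2023). Peng et al. (2026) also hide chain directions in weakly biased signs. Hiding a mean in a rare outcome goes back to Bahadur and Savage (1956).

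## 4 Preliminaries

### 4.1 Notations

Vector norms are Euclidean and matrix norms are spectral. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $u^+=\max\{u,0\}$. Constants in $O(\cdot)$ are absolute, and a tilde hides polylogarithmic factors.

### 4.2 Problem Formulation

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from a point with $f(x^0)-\inf f\le\Delta$. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$. Complexity is the number of oracle calls per client.

### 4.3 Assumptions

**Assumption 1.** The compressor satisfies $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$, with fresh randomness at each use.

**Assumption 2.** The gradient $\nabla f_i$ is $L_i$-Lipschitz. Let $L_{h,i}$ be the Lipschitz constant of $\nabla^2f_i$, with $L_{h,i}=\infty$ if there is none.

**Assumption 3.** Oracle calls are ordered in a sequence, and the following hold conditionally on everything before the call. Client $i$ can draw an unbiased estimate $\hat\nabla f_i(x)$ of $\nabla f_i(x)$ with variance at most $\sigma_i^2$. It may also have either or both of:

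- an unbiased Hessian estimate $\hat\nabla^2f_i(x)$ with variance at most $\sigma_{h,i}^2$, in which case $f_i\in C^2$;
- an unbiased estimate $\hat D_i(x,y)$ of $\nabla f_i(x)-\nabla f_i(y)$ with second moment at most $L_{\mathrm{ms},i}^2\|x-y\|^2$.

An oracle is *memoryless* if the law of its answer depends only on the current query, as with independent sampling. Following Arjevani et al. (2023), we do not require estimates to be derivatives of sample functions. We put $\bar L=\frac1n\sum_iL_i$ and $\bar\sigma^2=\frac1n\sum_i\sigma_i^2$.

As in Attia and Koren (2024), our method receives a crude bound $\Xi\ge2$, which affects only logarithms. It bounds $\Delta^{\pm1}$, $\varepsilon^{\pm1}$, $\|\nabla f_i(x^0)\|$, $L_i$, $\sigma_i$, and the constants of the available optional oracles.

## 5 EF21 with Client-Specific Momentum

Let $d^t=x^{t+1}-x^t$, with $\|d^t\|\le\gamma$. A momentum buffer starts from the mean of $T$ stochastic gradients at $x^0$ and follows
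$$v^{t+1}=(1-\eta)(v^t+Y^t)+\eta\,\hat\nabla f_i(y^t),\qquad \eta\in(0,1].$$
The two estimates use separate calls. The table lists the five rules together with their bias and variance scales.

| Rule | $Y^t$ | $y^t$ | $\beta_i$ | $s_i^2$ |
|---|---|---|---|---|
| SGDM | $0$ | $x^{t+1}$ | $L_i\gamma/\eta$ | $\sigma_i^2\eta$ |
| IGT | $0$ | $x^{t+1}+\frac{1-\eta}{\eta}d^t$ | $L_{h,i}\gamma^2/\eta^2$ | $\sigma_i^2\eta$ |
| RHM | $\hat\nabla^2f_i(x^t+qd^t)d^t$ | $x^{t+1}$ | $0$ | $\sigma_i^2\eta+(\sigma_{h,i}^2+L_i^2)\gamma^2/\eta$ |
| HM | $\hat\nabla^2f_i(x^{t+1})d^t$ | $x^{t+1}$ | $L_{h,i}\gamma^2/\eta$ | $\sigma_i^2\eta+\sigma_{h,i}^2\gamma^2/\eta$ |
| MVR | $\hat D_i(x^{t+1},x^t)$ | $x^{t+1}$ | $0$ | $\sigma_i^2\eta+L_{\mathrm{ms},i}^2\gamma^2/\eta$ |

In RHM, $q$ is uniform on $[0,1]$ and is drawn afresh for each call.

**The benchmark.** An *assignment* gives each client an available rule and a parameter $\eta_i$. Write
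$$\bar\beta=\frac1n\sum_i\beta_i,\qquad \bar s^2=\frac1n\sum_i\Big(s_i^2+\frac{\sigma_i^2}{T}\Big).$$
A horizon $T^\star\ge1$ is *attainable* if, at $T=T^\star$ and $\gamma=\Delta/(\varepsilon T^\star)$, some assignment satisfies
$$\bar L\gamma\le\varepsilon,\qquad\bar\beta\le\varepsilon,\qquad\bar s^2\le n\varepsilon^2.\tag{1}$$
By Lemmas 1 and 2, normalized descent with that assignment and exact communication reaches accuracy $O(\varepsilon)$ in $O(T^\star)$ calls.

Constant factors in accuracy are harmless. For $C\ge1$, conditions (1) are preserved by the substitution $(\varepsilon,T^\star,\eta_i)\mapsto(\varepsilon/C,C^4T^\star,\eta_i/C^2)$.

For example, let $\Upsilon=\frac1n\sum_i\sigma_i\sqrt{L_i}$. Use SGDM with
$$\eta_i=\min\Big\{1,\ \frac1T+\frac{2\gamma\Upsilon\sqrt{L_i}}{\varepsilon\sigma_i}\Big\},$$
and with $\eta_i=1$ if $\sigma_i=0$. Then $\bar\beta\le\bar L\gamma+\varepsilon/2$ and $\bar s^2\le2\bar\sigma^2/T+2\gamma\Upsilon^2/\varepsilon$. So the following horizon is attainable:
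$$T^\star=1+\frac{2\Delta\bar L}{\varepsilon^2}+\frac{4\bar\sigma^2}{n\varepsilon^2}+\frac{4\Delta}{n\varepsilon^4}\Big(\frac1n\sum_i\sigma_i\sqrt{L_i}\Big)^2.\tag{2}$$
With a shared parameter, (1) gives $\bar L\bar\sigma^2$ in place of $\Upsilon^2$. That quantity is never smaller, and it can be arbitrarily larger.

**The method.** To *send* a vector $v$, a client repeats the EF21 step $g\leftarrow g+\mathcal C(v-g)$ until $\|v-g\|\le\varepsilon$. The server mirrors $g$, which starts at zero.

**Algorithm 1: ‖EF21-Mix‖**

*Input:* a power of two $T$, the accuracy $\varepsilon$, a stepsize $\gamma$, and a scale $R\ge\varepsilon$.

*Initialization.* Client $i$ keeps buffers $v_{i1},\dots,v_{iJ_i}$, one for each available rule and each $\eta\in\{1,\frac12,\dots,\frac1T\}$. It sets $c_i=0\in\mathbb R^{J_i}$ and $S_i=\varepsilon^2I$. For $k=0,\dots,\lceil\log_2(nT)\rceil$, it sets
$$w_{ijk}=2^{-k}/J_i,\qquad\lambda_k=(2^k\varepsilon R\sqrt T)^{-1}.$$

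For $t=0,\dots,T-1$:

1. *Local fit.* Let $V_i$ have the buffers as columns. Set $S_i\leftarrow S_i+V_i^\top V_i$ and draw $o_i=\hat\nabla f_i(x^t)$. Put $m_i=V_ic_i$ if $\operatorname{tr}(V_iS_i^{-1}V_i^\top)\le\frac12$, and $m_i=o_i$ otherwise. Then set $c_i\leftarrow c_i-S_i^{-1}V_i^\top(V_ic_i-o_i)$.
2. *Mixture.* Put $z_{ij}=v_{ij}-m_i$ and $b_{ijk}=5R\lambda_k\|z_{ij}\|$. Call $(j,k)$ *active* if $b_{ijk}\le\frac12$. Send $u_i=m_i+\sum_{\text{active}}w_{ijk}z_{ij}$. Let $g^t$ be the server's average.
3. *Residual.* Each client sends a fresh stochastic gradient at $x^t$, and afterwards a second one. Let $h^t$ and $\tilde h^t$ be the server's two averages. The server broadcasts
$$G^t=\omega_t(g^t-\tilde h^t),\qquad\omega_t=\frac{R}{R+\|g^t-h^t\|}.$$
4. *Weights.* For each active pair, put $a=\lambda_k\langle G^t,z_{ij}\rangle$ and set
$$w_{ijk}\leftarrow\min\{1,\ w_{ijk}(1-a+a^2-b_{ijk}^2)\}.$$
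5. *Step.* The server broadcasts $x^{t+1}=x^t-\gamma g^t/\|g^t\|$, staying in place if $g^t=0$. The clients update all buffers.

*Output:* a uniformly random $\tilde x\in\{x^0,\dots,x^{T-1}\}$.

The *parameter-agnostic version* runs Algorithm 1 for all pairs $\gamma=2^l/(\varepsilon T)$ and $R=2^{l'}\varepsilon$, with integers $|l|\le1+\log_2\Xi$ and $0\le l'\le1+2\log_2\Xi$. At each output, every client sends the mean of $T$ fresh gradients. The server returns the output $\hat x$ whose averaged estimate has the smallest norm.

## 6 Convergence Theorems

**Upper bound.** Let $\Lambda=\log_2(nT\Xi)$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $T^\star$ be any attainable horizon. If*
$$T\ge\Lambda^2\Big(T^\star+\frac{\bar\sigma}{\varepsilon}\sqrt{T^\star}\Big),\tag{3}$$
*then parameter-agnostic ‖EF21-Mix‖ satisfies $\mathbb E\|\nabla f(\hat x)\|=O(\varepsilon)$. Each client makes $O(T\Lambda^3)$ oracle calls and sends $O(T\Lambda^3/\alpha)$ compressed messages in expectation.*

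By (1), $T^\star\ge\bar\sigma^2/(n\varepsilon^2)$. The method therefore loses at most a factor $\tilde O(\sqrt n)$. It loses only logarithms when $T^\star\ge\bar\sigma^2/\varepsilon^2$. In particular, for small $\varepsilon$ it attains the leading term of (2), up to logarithms, without knowing any $L_i$ or $\sigma_i$.

**Matching lower bound.** The next two theorems cover all randomized methods. A method may know the family of instances, query arbitrary points, and share all answers at no cost. Tildes hide powers of $\log(nT)$.

**Theorem 2.** *Let $n$ exceed an absolute constant, and let $T\ge n$, $\Delta,\varepsilon>0$ and $P\in[1,\sqrt n]$. There is a finite family of instances satisfying Assumptions 2 and 3, with gradient oracles only, such that:*

*(a) In every instance, each $(L_i,\sigma_i)$ is one of two fixed pairs, and $\bar\sigma^2/\varepsilon^2=\tilde O(PT)$. Some $T^\star=\tilde O(T/P)$ is attainable with SGDM alone.*

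*(b) Every method making $T$ calls per client has $\mathbb E\|\nabla f(\hat x)\|>\varepsilon$ on some instance.*

On this family, $T^\star+\bar\sigma\sqrt{T^\star}/\varepsilon=\tilde O(T)$. Thus Theorem 1 is tight up to logarithms for every $P$. Taking $P=\sqrt n$, $T=n$ and $\Delta=\varepsilon=1$ gives the price $\sqrt n$ up to powers of $\log n$.

**Memoryless oracles.** A polynomial price remains under independent sampling.

**Theorem 3.** *For the same $n,T,\Delta,\varepsilon$, there is a finite family with memoryless gradient oracles that satisfies (b), and in which some $T^\star=\tilde O(T/n^{3/7})$ is always attainable with SGDM alone.*

In both constructions the clients' types are independent of the hidden solution. The tuned method gains only the knowledge of which clients should average for longer.

## 7 Conclusion

Choosing momentum client by client can improve on shared tuning by an unbounded factor. One error feedback method recovers this improvement, for all five rules at once, at the additive cost $\bar\sigma\sqrt{T^\star}/\varepsilon$ up to logarithms. Under conditional moment assumptions, no method does better in the worst case.

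**Future work.** For memoryless oracles we have not determined the exponent: it lies between $3/7$ and $1/2$. Our lower bounds use gradient-only clients, so the price may be smaller when every client has a good two-point or Hessian oracle. We have not evaluated the method experimentally.

---

# Supplementary Materials

## A Key Inequalities

**Lemma 1 (Descent).** *The normalized step satisfies*
$$f(x^{t+1})\le f(x^t)-\gamma\|\nabla f(x^t)\|+2\gamma\|g^t-\nabla f(x^t)\|+\bar L\gamma^2/2.$$

*Proof.* The claim is immediate if $g^t=0$. Otherwise, combine $\bar L$-smoothness with $\langle\theta,g\rangle/\|g\|\ge\|\theta\|-2\|g-\theta\|$. ∎

**Lemma 2 (Buffers).** *For every assignment and every adapted sequence with $\|d^t\|\le\gamma$,*
$$\|v_i^t-\nabla f_i(x^t)\|_{L^2}\le\beta_i+\sqrt{s_i^2+\sigma_i^2/T},\qquad\Big\|\frac1n\sum_iv_i^t-\nabla f(x^t)\Big\|_{L^2}\le\bar\beta+\frac{\bar s}{\sqrt n}.$$

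*Proof.* The error $e^t=v_i^t-\nabla f_i(x^t)$ obeys
$$e^{t+1}=(1-\eta)e^t+r^t+\zeta^t,$$
where $\zeta^t$ collects the centered oracle errors, including the randomness of $q$. Assumption 3 gives $\mathbb E\|\zeta^t\|^2\le\eta s_i^2$.

For SGDM, $\|r^t\|\le L_i\gamma$. For RHM and MVR, $Y^t$ is unbiased for the change of gradient, so $r^t=0$. For HM, Taylor expansion gives $\|r^t\|\le L_{h,i}\gamma^2/2$. For IGT,
$$r^t=(1-\eta)\nabla f_i(x^t)+\eta\nabla f_i(y^t)-\nabla f_i(x^{t+1}).$$
The linear terms about $x^{t+1}$ cancel, leaving $\|r^t\|\le L_{h,i}\gamma^2/(2\eta)$.

Thus $\|r^t\|\le\eta\beta_i$ in all cases. After unrolling, the terms $r^t$ contribute norm at most $\beta_i$. The remaining terms are martingale differences with deterministic coefficients. They are orthogonal across times and clients, and their total variance for client $i$ is at most $s_i^2+\sigma_i^2/T$. ∎

Every rule also satisfies $\|r^t\|\le2L_i\gamma$, even if $L_{h,i}=\infty$. Consequently, all buffers in all grid runs have second moments at most $(nT\Xi)^{O(1)}$.

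**Lemma 3 (Local fit).** *For every client $i$ and buffer $j$,*
$$\sum_{t<T}\mathbb E\|m_i^t-\nabla f_i(x^t)\|^2\le2\varepsilon^2+2\sum_{t<T}\mathbb E\|v_{ij}^t-\nabla f_i(x^t)\|^2+O(\Lambda^2)\sigma_i^2.$$

*Proof.* Drop the index $i$. Let $c^*$ be the $j$th unit vector and $\Phi=(c-c^*)^\top S(c-c^*)$. Initially $\Phi=\varepsilon^2$.

Fix an iteration, and use primes for updated quantities. Put $\theta=\nabla f_i(x^t)$, $e=Vc-\theta$, $\xi=o-\theta$ and $\Pi=VS'^{-1}V^\top$. Then $0\preceq\Pi\preceq I$ and
$$\Phi'=\Phi+\|V(c-c^*)\|^2-2\langle V(c-c^*),e-\xi\rangle+(e-\xi)^\top\Pi(e-\xi).$$
Since $V(c-c^*)=e-(v_j-\theta)$, averaging over $\xi$ gives
$$\mathbb E_\xi\Phi'+e^\top(I-\Pi)e\le\Phi+\|v_j-\theta\|^2+\sigma_i^2\operatorname{tr}\Pi.\tag{4}$$

If $\operatorname{tr}\Pi\le\frac12$, then $\|m-\theta\|^2\le2e^\top(I-\Pi)e$. Otherwise, $\mathbb E_\xi\|m-\theta\|^2\le\sigma_i^2\le2\sigma_i^2\operatorname{tr}\Pi$.

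Concavity of the log-determinant gives $\operatorname{tr}\Pi\le\ln\det S'-\ln\det S$. By Jensen's inequality,
$$\mathbb E\sum_t\operatorname{tr}\Pi\le J_i\ln\Big(1+\varepsilon^{-2}\sum_{t,l}\mathbb E\|v_{il}^t\|^2\Big)=O(\Lambda^2).$$
Summing (4) over $t$ proves the claim. ∎

## B ‖EF21-Mix‖

### B.1 Convergence Proof

One grid run has
$$\frac{\Delta}{2\varepsilon T}\le\gamma\le\frac{\Delta}{\varepsilon T},\qquad R_0\le R\le2R_0,\qquad\text{where }R_0=\max\{\varepsilon,\bar\sigma/\sqrt n\}.$$
We analyze this run. Note that $R_0^2\le\varepsilon^2T^\star$ by (1).

#### B.1.1 Deriving the descent inequality

Let $e_t=\frac1n\sum_iu_i^t-\nabla f(x^t)$. Sending changes each vector by at most $\varepsilon$. Summing Lemma 1 therefore gives
$$\mathbb E\|\nabla f(\tilde x)\|\le5\varepsilon+\frac2T\sum_t\mathbb E\|e_t\|.\tag{5}$$

#### B.1.2 Error bound I: the comparator

Let $P=T/T^\star$, and take an assignment satisfying (1), with parameters $\eta_i^\star$. If $\bar\sigma^2<n\varepsilon^2$, use instead SGDM with all $\eta_i^\star=1$.

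Let $j(i)$ be the buffer with the same rule and the smallest grid value $\eta_i\ge\eta_i^\star/P$. Then $\eta_i\le2\eta_i^\star/P+1/T$. The stepsize has decreased by a factor of at least $P$. From the table, this comparator satisfies
$$\bar\beta\le\varepsilon,\qquad\bar s^2\le\frac3P\min\{n\varepsilon^2,\bar\sigma^2\},\qquad\text{and hence}\qquad R\bar s=O\Big(\frac{\varepsilon\bar\sigma}{\sqrt P}\Big).\tag{6}$$
By Lemma 2, its error $e_t^*=\frac1n\sum_iv_{ij(i)}^t-\nabla f(x^t)$ satisfies $\mathbb E\|e_t^*\|^2=O(\varepsilon^2)$.

#### B.1.3 Error bound II: distance from the local fit

Define $Z_i^2=\frac1T\sum_t\mathbb E\|z_{ij(i)}^t\|^2$ and $\bar Z=\frac1n\sum_iZ_i$. Lemmas 2 and 3 give
$$Z_i=O\big(\varepsilon+\beta_i+s_i+\Lambda\sigma_i/\sqrt T\big).$$
By Cauchy–Schwarz, $\bar Z=O(\varepsilon+\Lambda\bar s)$. Now (6) and (3) imply
$$\frac{\Lambda R}{\sqrt T}(\varepsilon+\bar Z)=O\Big(\Lambda\varepsilon^2\sqrt{\frac{T^\star}T}+\frac{\Lambda^2\varepsilon\bar\sigma\sqrt{T^\star}}T\Big)=O(\varepsilon^2).\tag{7}$$
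In particular, $Z_i=O(n\varepsilon\sqrt T)$. So there is a grid index $k(i)$ with $2^{k(i)}\varepsilon=\Theta(\varepsilon+Z_i)$.

#### B.1.4 Bounding the Lyapunov function

Let $\mathbb E_t$ condition on everything through step 2 of iteration $t$. Let $\xi$ and $\tilde\xi$ be the two averaged sampling errors in step 3. Each has conditional second moment at most $R^2$. Since $\|G^t\|\le R+2\varepsilon+\|\xi\|+\|\tilde\xi\|$, we have $\mathbb E_t\|G^t\|^2\le25R^2$.

Fix $(i,j,k)$ and drop these indices. The preceding bound gives $\mathbb E_ta^2\le b^2$. Define:

- $w^*=1$ if $(j,k)=(j(i),k(i))$, and $w^*=0$ otherwise;
- $\hat w=w$ if the pair is active, and $\hat w=0$ otherwise;
- $\Psi=w-w^*\ln w\ge0$.

We claim that
$$(\hat w-w^*)\,\mathbb E_ta\le\Psi-\mathbb E_t\Psi'+3w^*b^2.\tag{8}$$

Suppose that the pair is inactive. Then $\Psi'=\Psi$, and (8) follows from $|\mathbb E_ta|\le b\le2b^2$.

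Suppose that it is active. The multiplier $\varphi=1-a+a^2-b^2$ is at least $\frac12$, and $\mathbb E_t\varphi\le1-\mathbb E_ta$. Also $\varphi\ge(1-a+a^2)(1-\frac43b^2)$.

For every real $a$ we have $\ln(1-a+a^2)\ge-a-a^2$. For $a\le\frac12$ this follows from $\ln(1-a)\ge-a-a^2$. For $a>\frac12$ it follows from $1-a+a^2\ge\frac34$. Hence $\ln\varphi\ge-a-a^2-2b^2$. Capping the weight at $1$ can only decrease $\Psi'$, so (8) follows.

Divide (8) by $\lambda_k$ and sum over $t$. Initially $\Psi=2^{-k}/J_i+w^*\ln(2^kJ_i)$, so
$$\frac1T\sum_t\mathbb E\big[(\hat w-w^*)\langle G^t,z^t\rangle\big]\le\frac R{\sqrt T}\Big(\frac\varepsilon{J_i}+w^*2^k\varepsilon\ln(2^kJ_i)+\frac{75w^*Z_i^2}{2^k\varepsilon}\Big).$$
Now sum over $(j,k)$ and average over $i$. Since
$$e_t-e_t^*=\frac1n\sum_{i,j,k}(\hat w_{ijk}-w_{ijk}^*)z_{ij},$$
the bound (7) gives
$$\frac1T\sum_t\mathbb E\langle G^t,e_t-e_t^*\rangle\le O(\varepsilon^2).\tag{9}$$

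#### B.1.5 Deriving the convergence rate

Write $G^t=\omega_t(e_t-\tilde\xi+\zeta)$, where the sending error satisfies $\|\zeta\|\le2\varepsilon$. The quantities $\omega_t$, $e_t$ and $e_t^*$ are fixed before $\tilde\xi$ is drawn, so $\tilde\xi$ contributes nothing to (9). By Young's inequality,
$$\langle e_t+\zeta,e_t-e_t^*\rangle\ge\tfrac12\|e_t\|^2-\tfrac32\|e_t^*\|^2-\tfrac32\|\zeta\|^2.$$
As $\omega_t\le1$, we obtain $\frac1T\sum_t\mathbb E[\omega_t\|e_t\|^2]=O(\varepsilon^2)$.

Jensen's inequality gives $\mathbb E_t\omega_t\ge R/(4R+\|e_t\|)$. For $s\ge0$ and $R\ge\varepsilon$,
$$s\le\varepsilon+\frac5\varepsilon\cdot\frac{Rs^2}{4R+s}.$$
Thus $\frac1T\sum_t\mathbb E\|e_t\|=O(\varepsilon)$, and (5) yields $\mathbb E\|\nabla f(\tilde x)\|=O(\varepsilon)$.

There are $O(\Lambda^2)$ grid runs. The largest validation error has expectation at most $\varepsilon+O(\Lambda\bar\sigma/\sqrt{nT})=O(\varepsilon)$. The selected point therefore also has expected gradient norm $O(\varepsilon)$.

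Each run uses $O(T\Lambda)$ calls per client and sends $O(T)$ vectors. Sending $v$ takes more than $l$ steps with probability at most $(1-\alpha)^l\|v-g\|^2/\varepsilon^2$. All sent vectors have second moments at most $(nT\Xi)^{O(1)}$, by Lemma 3 and $w\le1$. Hence each takes $O(\Lambda/\alpha)$ steps in expectation. This proves Theorem 1. ∎

## C Lower Bounds

Symbols introduced in this section are local to it.

Some clients will hold a hard function, while the others hold the zero function. The latter mask the former's usual answers and restore their own unbiasedness through rare large answers. To control the variance of those answers, we need a chain whose gradient is polylogarithmic in its length.

### C.1 A chain with small gradients

Let $N=2^K-1$. Consider the complete binary search tree with internal nodes $1,\dots,N$ and leaves $0,\dots,N$. Node $k$ separates its descendant leaves $j<k$ from its descendant leaves $j\ge k$. Let $a_k$ be its number of descendant leaves, and let $A_j=\sum_{k\le j}a_k$. Define
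$$\chi(s)=\int_0^s\min\{1,t^+\}\,dt,\qquad p_k(s)=\frac{\chi(s)-\chi(s-a_k)}{a_k},\qquad\phi(s)=\frac{\chi(s+10)-\chi(s-1)}{11}.$$

Given $\mu\in\mathbb R^N$, walk down from the root, turning right at node $k$ with probability $p_k(\mu_k)$. Let $J$ be the final leaf and $q_k$ the probability of visiting node $k$. Then $\sum_kq_k=K$. Put
$$H(\mu)=\mathbb E[A_J+\phi(\mu_{J+1})],$$
omitting the second term when $J=N$. Thus $0\le H\le A_N=K2^K$.

Write $x=(y_1,\dots,y_N)$ with $y_k\in\mathbb R^m$. For unit vectors $U=(u_1,\dots,u_N)$, set
$$r_k=\sqrt{1+\|y_k\|^2},\qquad\mu_k=\langle u_k,y_k\rangle-\frac{r_k}2,\qquad\nu_k=r_k-4\chi(\mu_k)-5,$$
$$Q=\sqrt{1+\|\nu^+\|^2},\qquad F=Q-H(\mu).$$
We say that $x$ *hits* $k$ if $\mu_k(x)\ge0$.

**Lemma 4.**

1. *$F(0)-\inf F\le K2^K$, and $\nabla F$ is $O(K^3)$-Lipschitz.*
2. *$\|\nabla Q\|\le7$ and $\|\nabla_{y_k}(F-Q)\|\le5Kq_k$.*
3. *If $x$ does not hit $N$, then $\|\nabla F(x)\|\ge1/176$.*
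4. *Suppose that $x$ hits no index above $p$. Then $(q_k)_k$ and $\nabla Q(x)$ are unchanged when $u_{p+1},\dots,u_N$ are replaced by zero. Also, $\nabla F(x)$ is unchanged when $u_{p+2},\dots,u_N$ are replaced by zero.*

*Proof of parts 1 and 2.* Let $B_k$ be the expected payoff after turning right at $k$, minus the expected payoff after turning left. The numbers $a_l$ in the subtree of $k$ sum to at most $Ka_k$. Hence
$$a_k/2\le a_k-1\le B_k\le(K+1)a_k.$$
Since leaf $k-1$ lies below node $k$,
$$\partial_kH=q_kp_k'(\mu_k)B_k+\Pr(J=k-1)\,\phi'(\mu_k)\in[0,(K+2)q_k].\tag{10}$$
Together with $\|\nabla\mu_k\|\le\frac32$ and $\|\nabla\nu_k\|\le7$, this proves part 2. The gap bound follows from $Q\ge1=Q(0)$.

For smoothness, regard $H$ as a multilinear function of the numbers $p_k(\mu_k)$ and $\phi(\mu_k)$. Its mixed derivative in $p_l$ and $p_k$ vanishes unless one node is an ancestor of the other. If $l$ is the ancestor, it equals $B_k\,\partial q_k/\partial p_l$.

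On each level, including the leaves, the absolute derivatives of the visiting probabilities with respect to $p_l$ sum to at most $2q_l$. Moreover, $p_k'B_k$ and $|p_k''|B_k$ are at most $K+1$. Summing over levels and over $l$ shows that the absolute entries of $\nabla^2H$ total $O(K^3)$ almost everywhere.

The functions $\mu_k$ and $\nu_k$ depend only on $y_k$. Their gradients are bounded and Lipschitz with absolute constants. The same holds for the gradient of $\nu\mapsto\sqrt{1+\|\nu^+\|^2}$. The chain rule completes part 1.

*Proof of part 3.* Fix a block and put $\kappa=\langle u_k,y_k\rangle/r_k$. We choose a direction of norm at most $2$, and use dots for derivatives along it.

- If $\mu_k\ge1$ or $r_k\le5$, use $u_k$. Then $\dot\mu_k\ge\frac12$. If also $\nu_k>0$, then $r_k>5$, so $\mu_k\ge1$ and $\dot\nu_k=3\kappa-4\le-1$.
- Otherwise $\kappa<0.7$, and we use $u_k-y_k/r_k$. Then $\dot r_k=\kappa-1+r_k^{-2}\le-\frac14$. Hence $\dot\mu_k\ge\frac14$ and $\dot\nu_k\le-\frac14$.

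Because $\partial_kH\ge0$, both cases give
$$\|\nabla_{y_k}F\|\ge\tfrac18\big(\nu_k^+/Q+\partial_kH\big).\tag{11}$$

If some $\mu_k<-9$, then $r_k>6$ and $\nu_k>1$. Summing the squares of (11) over all blocks gives $\|\nabla F\|\ge\|\nu^+\|/(8Q)\ge1/(8\sqrt2)$.

Otherwise, start at the root. Go left if $\mu_k<1$, go right if $\mu_k>a_k$, and stop in the remaining case. The random walk deviates from this path at node $k$ with probability at most $1/(2a_k)$. It therefore follows the whole path with probability at least $\frac12$.

If the path stops at node $k$, then (10) gives $\partial_kH\ge\frac14$. If it reaches a leaf $j$, then $j<N$ because $\mu_N<0$. It has then turned left at node $j+1$, so $\mu_{j+1}\in[-9,1)$ and $\partial_{j+1}H\ge\frac1{22}$. In either case (11) proves part 3.

*Proof of part 4.* In a neighborhood of $x$, we have $p_k(\mu_k)=\chi(\mu_k)=0$ for all $k>p$. This remains true when such a $u_k$ is replaced by zero. Reaching a leaf $j\ge1$ requires turning right at node $j$, so $J\le p$. The payoff thus involves no $\mu_k$ with $k>p+1$. ∎

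**Encoding the gradient.** Let $P_x$ be the following law on symbols. Each symbol determines a vector $W$ and a number $\psi$. First draw a uniform sign $s$. Then:

- With probability $\frac12$, put $W=2s\nabla Q(x)$ and $\psi=s$.
- Otherwise, draw $k$ with probability $q_k/K$ and a uniform coordinate $l\le m$. Put $W=10K^2m\,s\,e_{k,l}$ and $\psi=s\,\partial_{k,l}(F-Q)(x)/(5Kq_k)$.

Let $M=14K^2m$. By Lemma 4(2),
$$\|W\|\le M,\qquad|\psi|\le1,\qquad\mathbb EW=0,\qquad\mathbb E\psi=0,\qquad\mathbb E[\psi W]=\nabla F(x).$$
For a *tilt* $|\theta|\le1$, the measure $(1+\theta\psi)P_x$ is therefore a probability law under which $W$ has mean $\theta\nabla F(x)$.

### C.2 The instances

Let $N$ be the largest number of the form $2^K-1$ that is at most $n/P$ for Theorem 2, or at most $n^{3/7}$ for Theorem 3. Choose $m=O(\log(nT))$ so that
$$\delta:=(nT+1)e^{-m/8}\le10^{-8}/N.$$
Draw the $u_k$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, a fixed point hits $k$ with probability at most $e^{-m/8}$.

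Let $b=1600\varepsilon$ and $x^0=0$. A *curved* client holds
$$f_i(x)=\frac\Delta{K2^K}F\Big(\frac{bK2^K}\Delta x\Big),$$
and a *flat* client holds $f_i=0$. The initial gap is at most $\Delta$, and curved clients have $L_i=\tilde O(\varepsilon^2N/\Delta)$. From now on queries are expressed in the rescaled variable, so a curved client's gradient is $b\nabla F(x)$.

Each client has a rate $\lambda\le1$ and a tilt $\theta$. Let $\kappa$ be the value of $\lambda\theta$ for curved clients, and let $r=N/(100nT)$. Each call independently receives one of three labels.

- **Large**, with probability $r$. A curved client returns $0$. A flat client returns $-\frac{b\lambda\theta}{\kappa r}\nabla F(x)$.
- **Small**, with probability $(1-r)\lambda/T$. The client draws a symbol from $(1+\theta\psi)P_x$ and returns $\frac{bT}{(1-r)\kappa}W$.
- **Silent**, otherwise. The client returns $0$.

Every answer is conditionally unbiased. The clients' types are drawn independently of each other and of $U$, as follows.

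**Types for Theorem 2.** Clients are curved or flat with equal probability, and all have $\lambda=1$. Put $c_0=\lceil2\log_2n\rceil$ and $\kappa=1/(10c_0)$. Curved clients have $\theta=\kappa$. A flat client has $\theta=-\kappa\min\{o,2\}$. Here $o$ starts at $1$, and after each of the client's small events it becomes
$$o\cdot\frac{1+\kappa\psi}{1-\kappa\min\{o,2\}\psi}.\tag{12}$$

**Types for Theorem 3.** Put $\kappa=n^{-1/7}/8$. There are three equally likely types: curved with $(\lambda,\theta)=(\kappa,1)$, flat with $(\kappa,-1)$, and flat with $(1,0)$. These oracles are memoryless.

**The tuned complexity.** In both constructions $|\lambda\theta|\le2\kappa$ and $\|\nabla F\|\le M$. Thus we can take
$$\sigma_{\rm curved}^2=\tilde O(\varepsilon^2T\lambda/\kappa^2),\qquad\sigma_{\rm flat}^2=\tilde O\big(\varepsilon^2T(\kappa^{-2}+n/N)\big).$$
Flat clients contribute nothing to the last term of (2).

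For Theorem 2, we obtain $\bar\sigma^2/\varepsilon^2=\tilde O(PT)$ and
$$T^\star=\tilde O\Big(N+\frac TN+\frac{NT}n\Big)=\tilde O(T/P).$$
For Theorem 3, we obtain
$$T^\star=\tilde O\Big(N+\frac TN+\frac T{n\kappa^2}+\frac{NT}{n\kappa}\Big)=\tilde O(T/n^{3/7}).$$
It remains to prove (b) for both families.

### C.3 Bounding the information in small events

Call a client *exposed* if one of its $T$ calls is large. The *environment* consists of all labels and the types of the exposed clients. It is independent of $U$.

Call an environment *good* if:

- it has at most $N/2$ large events;
- exposed clients have at most $N$ small events in total;
- each client has fewer than $c_0=\lceil2\log_2n\rceil$ small events.

The first two counts have expectation at most $N/100$. A client has $c_0$ or more small events with probability at most $1/c_0!\le2/n^2$. So the environment is good with probability at least $0.97-2/n$.

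Fix a good environment, $U$, and the method's random seed. The likelihood of a symbol history factors over clients, so the unknown types remain independent given that history. The next symbol therefore has law $(1+\bar\theta\psi)P_x$, where $\bar\theta$ is the posterior mean of that client's tilt. We bound $\bar\theta$ in three cases.

*Exposed clients.* Here $|\bar\theta|\le1$, and there are at most $N$ such symbols.

*Unexposed clients in Theorem 2.* Each update (12) multiplies $o$ by at most $1+4\kappa$. Hence $o\le e^{0.4}<2$ throughout. It follows that (12) is exactly Bayes' rule for the odds of being curved. Therefore
$$\bar\theta=\frac{o\kappa-\kappa o}{1+o}=0.$$

*Unexposed clients in Theorem 3.* Suppose that the client has $c$ small events in total. If $c=1$, the two tilted types are equally likely before its only symbol, so $\bar\theta=0$.

In general, the likelihood of its labels under either tilted type, relative to the untilted type, is at most $\kappa^c(1-1/T)^{-T}\le4\kappa^c$. Each symbol multiplies this ratio by at most $2$. Thus $|\bar\theta|\le4(2\kappa)^c$. For $c\ge2$, the client's total contribution to $\sum\bar\theta^2$ is at most
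$$16c(2\kappa)^{2c}\le32(2\kappa)^4\le N/n.$$

Define the *reference process* by drawing every symbol from $P_x$, while keeping the rules for large and silent answers. The likelihood ratio of the true process to the reference process is $Z=\prod(1+\bar\theta\psi)$.

Under the reference law, each factor has conditional second moment at most $1+\bar\theta^2$. Our bounds on $\bar\theta^2$ depend only on the environment and sum to at most $2N$. Consequently,
$$\mathbb E_{\rm ref}Z^2\le e^{2N}.\tag{13}$$

### C.4 Deriving the lower bound

Number the calls $1,\dots,nT$, and treat the output as query $nT+1$. Let $\pi_\tau$ be the largest index hit by the first $\tau$ queries, or zero if there is none. A *skip* is a time with $\pi_\tau\ge\pi_{\tau-1}+2$.

For either process, generate the symbols from fixed uniform random numbers. Let *run $k$* use the same randomness, but replace $u_k,\dots,u_N$ by zero. It is well defined because Lemma 4(2) needs only $\|u_l\|\le1$.

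Let $E_k$ be the event that some query of run $k$ hits $k$ for the actual vector $u_k$. Those queries do not depend on $u_k,\dots,u_N$. So $E_k$ depends on $U$ only through $u_1,\dots,u_k$, and
$$\Pr(E_k\mid u_1,\dots,u_{k-1}\text{ and all randomness other than }U)\le\delta.\tag{14}$$

**Skips are unlikely in the true process.** By Lemma 4(4), answer $\tau$ depends on $U$ only through $u_1,\dots,u_{\pi_\tau+1}$. If a skip reaches $k$, all earlier answers agree with run $k$, so $E_k$ occurs. A skip thus has probability at most $N\delta$.

**Finishing without skips is unlikely in the reference process.** Fix a good environment. Let $E$ be the event that there is no skip and $\pi_{nT+1}=N$.

Call $k$ *unaided* if no large event occurs at a call with $\pi_\tau=k-1$. At least $N/2$ indices are unaided. On $E$, consider the answers before the first hit of an unaided index $k$. Those with $\pi_\tau\le k-2$ depend only on $u_1,\dots,u_{k-1}$. Those with $\pi_\tau=k-1$ are silent or untilted, so Lemma 4(4) gives the same conclusion.

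All these answers agree with run $k$, and hence $E_k$ occurs. Applying (14) successively, and taking a union over sets of indices, gives
$$\Pr\nolimits_{\rm ref}(E)\le2^N\delta^{N/2}.$$

**Returning to the true process.** By Cauchy–Schwarz and (13), every good environment satisfies
$$\Pr(E\mid\text{environment})\le(2e^2\sqrt\delta)^{N/2}\le0.04.$$

For large $n$, at least a quarter of the clients are curved with probability at least $0.99$. In that case, Lemma 4(3) shows that an output which does not hit $N$ has
$$\|\nabla f(\hat x)\|\ge\frac b{4\cdot176}>2\varepsilon.$$
Combining the exceptional probabilities,
$$\Pr\big(\|\nabla f(\hat x)\|\le2\varepsilon\big)\le0.01+(0.03+2/n)+N\delta+0.04<\tfrac12.$$
Thus $\mathbb E\|\nabla f(\hat x)\|>\varepsilon$ on average over the finite family, and therefore on some member of it. This proves Theorems 2 and 3. ∎
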